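\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,natbib}
\usepackage[onehalfspacing]{setspace}
\def\d{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\id}{\mathds{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Choquet-regularized linear--quadratic control by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\Large\bf Abstract}
We give a short, self-contained proof of the theorem of \citet{HWZ22} that solves the linear--quadratic (LQ) reinforcement learning problem with a Choquet regularizer. Completing a square in the quantile function of the control shows that the loss of any admissible control is a discounted squared Wasserstein distance to the optimal policy. A single application of It\^o's formula then yields admissibility, optimality and uniqueness. The proof solves no constrained optimization problem over distributions and computes no moments of the state. It also replaces the original lower bound on the discount rate with a weaker condition, which is necessary for the problem to be feasible from every initial state.

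\vspace{0.6cm}
\noindent\textsc{Keywords}: Reinforcement learning, Choquet regularizers, quantile, linear--quadratic control, completion of squares, Wasserstein distance.

\section{Introduction}

An agent in reinforcement learning (RL) explores by drawing its actions at random, and a regularizer in the objective determines how this randomness is rewarded. In continuous time, \citet{WZZ20} take the differential entropy as the regularizer and find that Gaussian exploration is optimal for linear--quadratic (LQ) problems. \citet{HWZ22} use instead a Choquet integral with a concave distortion function $h$. Their main result, Theorem 2, gives the value function of the LQ problem in closed form. It shows that the optimal sampler has quantile function $h'(1-p)$, up to a constant scale and a shift that is affine in the state. Uniform, exponential and $\varepsilon$-greedy exploration all arise in this way.

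The existing proof has three stages. First, the regularizer is maximized over distributions with prescribed mean and variance, by Theorem 3.1 of \citet{LCLW20}. Second, the mean and variance are optimized in the Hamilton--Jacobi--Bellman (HJB) equation, and a quadratic solution of the resulting nonlinear differential equation is found. Third, this solution is verified to be the value function, for which the reader is referred to the proof of Theorem 4 in \citet{WZZ20}. The last stage includes showing that the candidate policy is admissible. This is done by a separate analysis of the moments of the closed-loop state, and it uses a special lower bound on the discount rate. \citet{GHW23} go through the same three stages for a portfolio selection problem, and we know of no other proof. Two questions suggest themselves:
\begin{enumerate}
\item Can the optimal distribution be identified without first fixing its mean and variance?
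\item Can its admissibility be proved without computing the moments of the state?
\end{enumerate}

One identity answers both. As a function of the quantile function of the control, the regularizer is linear and the rest of the Hamiltonian is quadratic, so together they form a square. It\^o's formula turns this square into an exact finite-horizon identity. Under the candidate policy the square vanishes, and what remains bounds the discounted second moment of the state, which gives admissibility. Under any other admissible control the square is the loss, which gives optimality and uniqueness. Thus the constrained problem, the two-level maximization and the moment analysis all drop out, and so does the special bound on the discount rate. From stochastic analysis we use only It\^o's formula, the Burkholder--Davis--Gundy inequality and the existence theorem for Lipschitz equations.

We prove the theorem for the original class of admissible controls and for all the original parameter values. Two formulas in its printed statement contain misprints, which we correct in Remark \ref{rem:compare}. All references to statements in \citet{HWZ22} are to the arXiv version of August 2022.

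The individual tools are not new. Completion of squares is classical in LQ control; see \citet{SY18} for stochastic problems on an infinite horizon under stabilizability. The use of the value function as a Lyapunov function goes back to \citet{K60}. Quantile functions serve as decision variables in \citet{HZ11}. The inner product that we use also underlies the theorem of \citet{LCLW20}, and their Example 2.2, a representation of the variance, amounts to our square optimized over $h$ instead of the distribution. Our formula for the loss is of the same kind as the performance difference lemma of \citet{KL02}. For the entropy regularizer, \citet{HLWX26} have recently studied turnpike properties under stabilizability, comparing controls in the Wasserstein distance after a reduction to means and covariances. Our contribution is to combine these tools into a direct proof for Choquet regularizers.

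Section \ref{sec:2} writes the regularizer as an inner product, and Section \ref{sec:3} sets up the control problem. The square is completed in Section \ref{sec:4}. Section \ref{sec:5} proves the theorem and then shows that two of its assumptions cannot be relaxed. Section \ref{sec:6} contains closing comments.

\section{Choquet regularizers in quantile form}\label{sec:2}

Let $\M$ be the set of Borel probability measures on $\R$, and $\M^2$ the subset with finite second moment. For $\Pi\in\M^2$, we write $\mu(\Pi)$ for its mean, $\sigma^2(\Pi)$ for its variance, and
$$Q_\Pi(p)=\inf\{y\in\R:\Pi((-\infty,y])\ge p\},\qquad p\in(0,1),$$
for its quantile function, which has law $\Pi$ under Lebesgue measure. The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The quadratic Wasserstein distance on $\M^2$ is
$$\W_2(\Pi,\hat\Pi)=\|Q_\Pi-Q_{\hat\Pi}\|_2,$$
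and we take this formula as its definition.

Let $\mathcal H$ consist of the concave functions $h:[0,1]\to\R$ with $h(0)=h(1)=0$. The \emph{Choquet regularizer} associated with $h\in\mathcal H$ is
$$\Phi_h(\Pi)=\int_\R h\big(\Pi([y,\infty))\big)\d y,\qquad \Pi\in\M.$$
As in \citet{HWZ22}, $h'$ is the right derivative, and $\|h'\|_2=\infty$ by convention if $h$ is discontinuous. The formulas of their theorem are finite only if $\|h'\|_2<\infty$. We assume this except in Proposition \ref{prop:sharp}(ii), which treats the remaining case.

Put $g(p)=h'(1-p)$. This function is non-decreasing and left-continuous on $(0,1)$, so it is a quantile function. A continuous concave function on $[0,1]$ is absolutely continuous, and hence
\begin{equation}\label{eq:g}
\int_{1-s}^1g(p)\d p=h(s)\quad\text{for }s\in[0,1],\qquad\text{in particular}\quad\int_0^1g(p)\d p=0.
\end{equation}
The following representation is well known (e.g., Lemma 1 of \citealp{WWW20}), and we include its proof.

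\begin{lemma}\label{lem:inner}
For $\Pi\in\M^2$, we have $\Phi_h(\Pi)=\langle Q_\Pi,g\rangle$.
\end{lemma}

\begin{proof}
The set $\{p:Q_\Pi(p)\ge y\}$ is a terminal segment of $(0,1)$ of length $\Pi([y,\infty))$. By \eqref{eq:g},
$$h\big(\Pi([y,\infty))\big)=\int_0^1g(p)\big(\id_{\{y\le Q_\Pi(p)\}}-\id_{\{y\le0\}}\big)\d p.$$
Integrate over $y$. The difference of indicators integrates to $Q_\Pi(p)$ and its absolute value to $|Q_\Pi(p)|$, so Fubini's theorem applies because $gQ_\Pi\in L^1(0,1)$.
\end{proof}

\section{Exploratory LQ control with Choquet regularizers}\label{sec:3}

We recall the problem of \citet{HWZ22}. Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The drift, volatility and reward of an action $u\in\R$ at a state $x\in\R$ are
$$b(x,u)=Ax+Bu,\qquad \xi(x,u)=Cx+Du,$$
$$r(x,u)=-\Big(\frac M2x^2+Rxu+\frac N2u^2+Px+Lu\Big),$$
where the coefficients are real, $N>0$ and $MN>R^2$. Fix a discount rate $\rho>0$ and a temperature $\lambda>0$. For $\Pi\in\M^2$, define
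\begin{align*}
\tilde b(x,\Pi)&=\int_\R b(x,u)\d\Pi(u)=Ax+B\mu(\Pi),\\
\tilde\xi(x,\Pi)&=\Big(\int_\R\xi^2(x,u)\d\Pi(u)\Big)^{1/2}=\sqrt{(Cx+D\mu(\Pi))^2+D^2\sigma^2(\Pi)},\\
f(x,\Pi)&=\int_\R r(x,u)\d\Pi(u)+\lambda\Phi_h(\Pi)=r(x,\mu(\Pi))-\frac N2\sigma^2(\Pi)+\lambda\Phi_h(\Pi).
\end{align*}

A \emph{control} is an $\M$-valued process $\Pi=\{\Pi_t\}_{t\ge0}$ such that $\{\Pi_t(E)\}_{t\ge0}$ is progressively measurable for every Borel set $E$, and $\E\int_0^T\int_\R u^2\d\Pi_t(u)\d t<\infty$ for every $T$. Its state process solves
\begin{equation}\label{eq:state}
\mathrm dX_t=\tilde b(X_t,\Pi_t)\d t+\tilde\xi(X_t,\Pi_t)\d W_t,\qquad X_0=x.
\end{equation}
We use the following standard fact \citep[Section 2.5]{K80}. Suppose that the coefficients of a stochastic differential equation are progressively measurable and uniformly Lipschitz in the state, and that their values at state $0$ lie in $L^2([0,T]\times\Omega)$ for every $T$. Then the equation has a unique strong solution, and
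\begin{equation}\label{eq:sup}
\E\sup_{t\le T}X_t^2<\infty\quad\text{for every }T.
\end{equation}
This covers \eqref{eq:state}, since $\tilde\xi$ is the Euclidean norm of an affine function of the state.

A control is \emph{admissible}, written $\Pi\in\mathcal A(x)$, if
\begin{equation}\label{eq:adm}
\liminf_{T\to\infty}e^{-\rho T}\E[X_T^2]=0\qquad\text{and}\qquad\E\int_0^\infty e^{-\rho t}|f(X_t,\Pi_t)|\d t<\infty.
\end{equation}
Together with the definition of a control, these are conditions (i)--(v) in Section 3 of \citet{HWZ22}. The objective and the value function are
$$J(x,\Pi)=\E\int_0^\infty e^{-\rho t}f(X_t,\Pi_t)\d t,\qquad V(x)=\sup_{\Pi\in\mathcal A(x)}J(x,\Pi).$$

\section{Completing the square}\label{sec:4}

\subsection{A single action}

We begin with the algebra of the classical scalar LQ problem. Write
$$\beta=B+CD,\qquad\delta=\rho-2A-C^2,\qquad a=\beta^2+\delta D^2,\qquad\Delta=\delta N+2\beta R-D^2M,$$
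and assume that
\begin{equation}\label{eq:S}
\delta>0\quad\text{or}\quad a>0.
\end{equation}
Define, in this order,
\begin{gather}
k_2=\frac{-2(MN-R^2)}{\Delta+\sqrt{\Delta^2+4a(MN-R^2)}},\qquad n=N-D^2k_2,\qquad K=\frac{\beta k_2-R}{n},\label{eq:k2}\\
k_1=\frac{P+LK}{A+BK-\rho},\qquad \ell=\frac{Bk_1-L}{n},\qquad k_0=\frac{(Bk_1-L)^2+\lambda^2\|h'\|_2^2}{2\rho n},\label{eq:k1}
\end{gather}
and set
$$v(x)=\frac12k_2x^2+k_1x+k_0,\qquad\mu^*(x)=Kx+\ell.$$

\begin{lemma}\label{lem:square}
The constants in \eqref{eq:k2}--\eqref{eq:k1} are well defined, with $k_2<0$ and $n>0$. For all $x,u\in\R$,
\begin{equation}\label{eq:point}
r(x,u)+b(x,u)v'(x)+\frac12\xi^2(x,u)v''(x)-\rho v(x)=-\frac n2\big(u-\mu^*(x)\big)^2-\frac{\lambda^2\|h'\|_2^2}{2n}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:S}, either $a>0$, or else $a=\beta=D=0$ and $\Delta=\delta N>0$. In both cases $k_2$ is well defined and is the negative root of
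$$-ak^2+\Delta k+MN-R^2=(\delta k+M)(N-D^2k)-(\beta k-R)^2.$$
Thus $n>0$ and $\delta k_2+M=nK^2$. Using also $\beta k_2=nK+R$ and $D^2k_2=N-n$, we get
$$k_2\big[\rho-2(A+BK)-(C+DK)^2\big]=k_2\big[\delta-2\beta K-D^2K^2\big]=-(M+2RK+NK^2)<0.$$
Hence $A+BK<\rho/2<\rho$. So $k_1$ is well defined, and its definition reads $P+(\rho-A)k_1=nK\ell$. The left side of \eqref{eq:point} expands to
$$-\frac n2u^2+n(Kx+\ell)u-\frac12(\delta k_2+M)x^2-\big(P+(\rho-A)k_1\big)x-\rho k_0.$$
By the two relations just obtained and the definition of $k_0$, the last three terms add up to $-\frac n2(Kx+\ell)^2-\lambda^2\|h'\|_2^2/(2n)$.
\end{proof}

\subsection{A distribution of actions}

The right side of \eqref{eq:point} consists of the two outer terms of a square in $L^2(0,1)$, and the regularizer supplies the cross term. Since $g$ is a quantile function and $\lambda/n>0$, there is a distribution $\Pi^*(\cdot;x)\in\M^2$ with
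\begin{equation}\label{eq:policy}
Q_{\Pi^*(\cdot;x)}(p)=\mu^*(x)+\frac\lambda ng(p)=\frac{(k_2(B+CD)-R)x+k_1B-L+\lambda h'(1-p)}{N-k_2D^2}.
\end{equation}

\begin{proposition}\label{prop:square}
For all $x\in\R$ and $\Pi\in\M^2$,
$$f(x,\Pi)+\tilde b(x,\Pi)v'(x)+\frac12\tilde\xi^2(x,\Pi)v''(x)-\rho v(x)=-\frac n2\W_2^2\big(\Pi,\Pi^*(\cdot;x)\big).$$
\end{proposition}

\begin{proof}
Let $q=Q_\Pi-\mu^*(x)$, so that $\Phi_h(\Pi)=\langle q,g\rangle$ by Lemma \ref{lem:inner} and \eqref{eq:g}. Put $u=Q_\Pi(p)$ in \eqref{eq:point}, integrate over $p$, and add $\lambda\Phi_h(\Pi)$. The left side becomes that of the claim, and the right side becomes
\[-\frac n2\|q\|_2^2+\lambda\langle q,g\rangle-\frac{\lambda^2}{2n}\|g\|_2^2=-\frac n2\Big\|q-\frac\lambda ng\Big\|_2^2.\qedhere\]
\end{proof}

\section{Solving the exploratory LQ problem}\label{sec:5}

The following result is Theorem 2 of \citet{HWZ22} under a weaker assumption on $\rho$, with the loss formula \eqref{eq:loss} and uniqueness added.

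\begin{theorem}\label{thm:main}
Let $\rho,\lambda,N>0$ and $MN>R^2$, let $h\in\mathcal H$ with $\|h'\|_2<\infty$, and assume \eqref{eq:S}, which holds in particular if $\rho>2A+C^2$. Then
$$V(x)=\frac12k_2x^2+k_1x+k_0,\qquad x\in\R.$$
The feedback policy \eqref{eq:policy} is optimal. Its mean is $\mu^*(x)=Kx+\ell$ and its variance is $\lambda^2\|h'\|_2^2/n^2$. The optimal state process is the unique strong solution of
\begin{equation}\label{eq:closed}
\mathrm dX_t^*=\big[(A+BK)X_t^*+B\ell\big]\d t+\sqrt{\big[(C+DK)X_t^*+D\ell\big]^2+\frac{D^2\lambda^2\|h'\|_2^2}{n^2}}\d W_t
\end{equation}
with $X_0^*=x$. Moreover, every $\Pi\in\mathcal A(x)$, with state process $X$, satisfies
\begin{equation}\label{eq:loss}
J(x,\Pi)=v(x)-\frac n2\,\E\int_0^\infty e^{-\rho t}\,\W_2^2\big(\Pi_t,\Pi^*(\cdot;X_t)\big)\d t,
\end{equation}
and the optimal control is unique up to $\mathrm dt\otimes\mathrm d\mathbb P$-null sets.
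\end{theorem}

\begin{proof}
Take any control $\Pi$, admissible or not, and apply It\^o's formula to $e^{-\rho t}v(X_t)$ on $[0,T]$. The square root of the quadratic variation of the stochastic integral is at most
$$\sup_{t\le T}|v'(X_t)|\,\Big(\int_0^T\tilde\xi^2(X_t,\Pi_t)\d t\Big)^{1/2}.$$
Both factors are square integrable by \eqref{eq:sup}, so the stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality. Proposition \ref{prop:square} therefore gives
\begin{equation}\label{eq:key}
v(x)=\E\int_0^Te^{-\rho t}\Big[f(X_t,\Pi_t)+\frac n2\W_2^2\big(\Pi_t,\Pi^*(\cdot;X_t)\big)\Big]\d t+e^{-\rho T}\E[v(X_T)].
\end{equation}
Both terms in the bracket are integrable, being bounded in absolute value by a multiple of $1+X_t^2+\|Q_{\Pi_t}\|_2^2$.

\emph{Admissibility.} The mean and variance of $\Pi^*(\cdot;x)$ follow from \eqref{eq:g} and \eqref{eq:policy}, so the state equation under this policy is \eqref{eq:closed}. Its coefficients are Lipschitz, and it has a unique strong solution $X^*$, which satisfies \eqref{eq:sup}. Hence $\Pi_t^*=\Pi^*(\cdot;X_t^*)$ is a control with state process $X^*$.

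The distributions $\Pi^*(\cdot;y)$ are translates of one another, so $f(y,\Pi^*(\cdot;y))$ equals $r(y,Ky+\ell)$ plus a constant. This is a quadratic in $y$ with leading coefficient $-\frac12(M+2RK+NK^2)<0$. Since also $k_2<0$, there are $c,\varepsilon>0$ such that
$$f\big(y,\Pi^*(\cdot;y)\big)\le c-\varepsilon y^2\quad\text{and}\quad v(y)\le c\qquad\text{for all }y\in\R.$$
For the control $\Pi^*$, the Wasserstein term in \eqref{eq:key} vanishes, and we are left with
$$\varepsilon\int_0^Te^{-\rho t}\E[(X_t^*)^2]\d t\le\frac c\rho+c-v(x)\qquad\text{for every }T.$$
Thus $e^{-\rho t}\E[(X_t^*)^2]$ is integrable on $[0,\infty)$. Its lower limit is then zero, which is the first condition in \eqref{eq:adm}. The second follows because $f(y,\Pi^*(\cdot;y))$ is quadratic in $y$. So $\Pi^*\in\mathcal A(x)$.

\emph{Optimality and uniqueness.} For $\Pi\in\mathcal A(x)$, let $T\to\infty$ in \eqref{eq:key} along a sequence on which $e^{-\rho T}\E[X_T^2]\to0$. The last term tends to zero because $v$ is quadratic. Dominated convergence for $f$ and monotone convergence for $\W_2^2$ give \eqref{eq:loss}. Hence $J(x,\Pi)\le v(x)=J(x,\Pi^*)$, and $V=v$. If $\Pi$ is optimal, then \eqref{eq:loss} forces $\Pi_t=\Pi^*(\cdot;X_t)$ almost everywhere. In that case $X$ solves \eqref{eq:closed}, so $X=X^*$ and $\Pi=\Pi^*$ almost everywhere.
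\end{proof}

The proof is now complete. In the remainder of this section we compare the statement with the original one and examine its assumptions.

\begin{remark}\label{rem:compare}
\citet{HWZ22} assume
$$\rho>2A+C^2+\max\Big(\frac{D^2R^2-2NR(B+CD)}{N},0\Big),$$
which implies $\delta>0$ and hence \eqref{eq:S}. They write $k_2=\big(\Delta-\sqrt{\Delta^2+4a(MN-R^2)}\big)/(2a)$. This agrees with \eqref{eq:k2} when $a>0$, and \eqref{eq:k2} remains meaningful when $B=D=0$. The other formulas agree apart from two misprints in the arXiv version.\footnote{We have not checked whether the journal version retains them.}
\begin{enumerate}[(a)]
\item Written out, the coefficient $k_1$ in \eqref{eq:k1} is
$$k_1=\frac{P(N-k_2D^2)-LR+Lk_2(B+CD)}{k_2B(B+CD)+(A-\rho)(N-k_2D^2)-BR}.$$
Their displayed formula lacks the term $Lk_2(B+CD)$. The equation for $k_1$ in their accompanying footnote is correct, and its solution is the value above. For instance, if $A=C=D=R=P=0$, $B=N=L=\rho=1$ and $M=2$, then $k_2=-1$ and that equation reads $k_1=1-k_1$. So $k_1=1/2$, whereas the displayed formula gives $0$.
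\item In their equation for $X^*$, one factor $D^2$ has moved from the denominator to the numerator of the last term under the square root. The term should be $D^2$ times their optimal variance, as in \eqref{eq:closed}.
\end{enumerate}
\end{remark}

Condition \eqref{eq:S} holds exactly when $\delta-2\beta\kappa-D^2\kappa^2>0$, that is, $\rho>2(A+B\kappa)+(C+D\kappa)^2$, for some $\kappa\in\R$. It is thus the discounted scalar form of the stabilizability condition in \citet{SY18}, and part (i) below parallels their characterization of feasibility.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[(i)]
\item If \eqref{eq:S} fails, then $\mathcal A(x)$ is empty for every $x\ne0$.
\item If \eqref{eq:S} holds and $h\in\mathcal H$ has $\|h'\|_2=\infty$, then $V\equiv\infty$. Hence the formula for $V$ in Theorem \ref{thm:main} holds for every $h\in\mathcal H$, with $k_0=\infty$ in this case.
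\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\delta\le0$ and $\beta^2\le-\delta D^2$, so the quadratic form $-\delta y^2+2\beta yu+D^2u^2$ is non-negative. For any control, It\^o's formula, justified as for \eqref{eq:key}, gives
$$e^{-\rho T}\E[X_T^2]=x^2+\E\int_0^Te^{-\rho t}\int_\R\big(-\delta X_t^2+2\beta X_tu+D^2u^2\big)\d\Pi_t(u)\d t\ge x^2.$$
This rules out \eqref{eq:adm} when $x\ne0$.

(ii) For $j\ge1$, let $h_j(p)=\min\{h(p),jp,j(1-p)\}$, a Lipschitz element of $\mathcal H$. On each compact subinterval of $(0,1)$ we have $h_j=h$ for large $j$. Suppose that $\|h_j'\|_2\le c$ for all $j$. Then $h_j(p)\le c\sqrt{\min(p,1-p)}$ by the Cauchy--Schwarz inequality, and letting $j\to\infty$ shows that $h$ is continuous with $\|h'\|_2\le c$. This is a contradiction, so $\sup_j\|h_j'\|_2=\infty$.

The optimal control for $h_j$ consists of translates of one compactly supported distribution. Since $h$ is bounded, $\Phi_h$ is a finite constant along this control, which is therefore admissible for $h$ as well. As $h\ge h_j$, and $k_2$, $k_1$ and $n$ do not depend on the distortion function, Theorem \ref{thm:main} yields
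$$V(x)\ge\frac12k_2x^2+k_1x+\frac{\lambda^2\|h_j'\|_2^2}{2\rho n}.$$
Taking the supremum over $j$ finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:6}

In the LQ problem, a Choquet regularizer moves the centre of the classical square from the action $\mu^*(x)$ to the quantile function $\mu^*(x)+\lambda h'(1-p)/n$. Concavity of $h$ makes the new centre a quantile function, and $h(0)=h(1)$ keeps its mean at $\mu^*(x)$. This accounts for the separation of exploitation from exploration observed by \citet{HWZ22}. Formula \eqref{eq:loss} also gives the exact price of using a sampler with the wrong mean, scale or shape, which may be useful in the analysis of learning algorithms.

The admissibility argument relies on the strict concavity of the reward, that is, on $N>0$ and $MN>R^2$, as assumed in the original theorem. Rewards that are not strictly concave, such as the indefinite ones that \citet{HLWX26} treat under entropy regularization, would need a different argument at that step.

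\end{document}
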